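# How Far Can Better Data Take Goal-Conditioned Supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned supervised learning (GCSL) relabels trajectories with the goals they reached and imitates all of them. When it fails, a natural response is to give it better data, through exploration, curricula or demonstrations. We determine how much this can achieve in finite environments, for policies executed by sampling.

Suppose that each of $n$ goals can be reached with probability $1-\epsilon$, under arbitrary stochastic dynamics. With unlimited data, final-state relabeling and exact fitting, some data distribution makes GCSL fail with probability $O(\epsilon\log(n/\epsilon))$ on every goal, at any horizon. This is tight for $\epsilon\ge 1/n$: there are environments in which *every* data distribution leaves a failure probability of $\Omega(\min\{1,\epsilon\log n\})$. A policy that sees its own history avoids the logarithm, and the best guarantee becomes the square of the optimal success probability.

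In deterministic environments, no better data is needed. Given a fixed start, episodes at least as long as the number of states, a little action noise and a small training loss, horizon-free GCSL learns to visit every reachable state after polynomially many episodes. Giving the policy the remaining horizon can make this number exponential.

## 1 Introduction

Hindsight relabeling turns goal reaching into a prediction problem. An agent records where each trajectory went, treats that outcome as though it had been the goal, and learns to predict its own actions. Ghosh et al. (2019) iterate this idea in GCSL, which needs no value function and neither filters nor reweights its experience. They prove that the fitted policy is optimal if the dynamics are deterministic and the data has full support, and they name exploration as the method's limitation.

Later work showed that GCSL can also fail in stochastic environments, because it imitates actions that succeeded by luck (Eysenbach et al., 2022; Paster et al., 2022; Štrupl et al., 2022). These counterexamples use a fixed behavior policy or the algorithm's own iterates, and the proposed remedies change the learning rule. Yet much of the appeal of GCSL is that one simple rule accepts data from any source. One could keep the rule and improve the data, for instance by commanding different goals or adding demonstrations that take no needless risks.

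In this paper, we study the limits of that approach. For stochastic environments, we ask how well GCSL performs on the *best possible* data, chosen by a designer who knows the dynamics. The difficulty is that all goals share one dataset, so a failed attempt at one goal becomes a misleading example for another. For deterministic environments, where any data with full support is enough, we ask whether GCSL can collect adequate data by itself.

Our main contribution answers the first question up to constant factors, for exactly fitted policies executed by sampling. If each of $n$ goals is reachable with probability $1-\epsilon$, where $1/n\le\epsilon\le1/2$, the worst-case failure probability under the best data is

$$\Theta\big(\min\{1,\ \epsilon\log n\}\big).$$

The upper bound needs neither near-deterministic transitions nor a short horizon. The lower bound covers every exploration scheme, curriculum and demonstrator at once. In particular, there are environments where every goal is reachable 99% of the time, but no data distribution lets GCSL succeed on 1% of its commands. The logarithm disappears if the policy has memory, even though the environment is fully observed.

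For the second question, we prove a polynomial sample bound from scratch for horizon-free GCSL with action noise, assuming a fixed start, long episodes and a small training loss. We also prove that three ablations of the algorithm need exponentially many episodes.

## 2 Preliminaries

**Goal reaching.** An environment has $S$ states, at most $A$ actions in each state, transition probabilities $P(s'\mid s,a)$, a start state $s_0$ and a horizon $T$. A set $\mathcal G$ of $n\ge2$ states serves as the goals. A policy $\pi(a\mid s,g,h)$ sees the state, the goal and the remaining horizon, and is always executed by sampling. Its success probability is

$$J_g(\pi)=\Pr\nolimits_{\pi(\cdot\mid\cdot,g,\cdot)}(s_T=g),$$

and the best possible value is $J^*_g=\max_\pi J_g(\pi)$. We call the environment *$\epsilon$-reliable* if $J_g^*\ge1-\epsilon$ for all $g\in\mathcal G$. This allows arbitrarily noisy transitions, provided feedback can correct the noise. Logarithms are natural.

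**Data sources.** A *data source* draws an index $z$ from a distribution $q$ on a finite set, and then runs a behavior $\beta_z$ for one episode. Behaviors may be randomized and may depend on the whole history. The index can record a commanded goal, a demonstrator, or the iteration at which an episode entered a replay buffer. It is hidden from the learner. We write $\mu$ for the joint law of $z$ and the trajectory, and

$$K(z,g)=\mu(s_T=g\mid z).$$

**Goal-conditioned supervised learning.** In Section 3.1 we use the setting of the analysis of Ghosh et al. (2019): data is unlimited, and each trajectory is relabeled with its final state. The loss is

$$\mathcal L(\pi)=-\mathbb E_\mu\sum_{t=0}^{T-1}\log\pi(a_t\mid s_t,s_T,T-t).$$

It is minimized by the *hindsight policy*

$$\pi_\mu(a\mid s,g,T-t)=\mu(a_t=a\mid s_t=s,\ s_T=g),$$

which we take to be uniform when the conditioning event has probability zero. The excess loss of a policy is $\Delta(\pi)=\mathcal L(\pi)-\mathcal L(\pi_\mu)$.

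## 3 What Data Can Do for Self-Imitation

In this section, we first characterize what GCSL learns from the best data in stochastic environments. We then show that, in deterministic environments, it can find adequate data without help.

### 3.1 Learning from the Best Possible Data

We begin with a bound that holds for all dynamics and all data. It charges GCSL for the uncertainty that remains about the outcome once the behavior is known.

**Theorem 3.1.** *(a) For every environment, data source and policy $\pi$,*

$$\mathbb E_{g\sim\mu(s_T)}\big[\log J_g(\pi)\big]\ \ge\ -H(s_T\mid z)-\Delta(\pi),$$

*where $H(s_T\mid z)$ is the conditional entropy under $\mu$.*

*(b) Let $0<\epsilon\le1/2$. Every $\epsilon$-reliable environment has a data source such that*

$$J_g(\pi_\mu)\ \ge\ \exp\Big(-4\epsilon\log\frac{en}{\epsilon}\Big)\qquad\text{for every }g\in\mathcal G.$$

*This source consists of optimal demonstrations, and it commands each goal with probability at least $1/(2n)$.*

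The proof is in Appendix A.1. Part (a) shows that noise along the way is harmless if the demonstrator corrects it, since only noise that survives to the final state is charged. With deterministic dynamics, we can let $z$ be the action sequence, and the entropy term vanishes. Part (b) protects every individual goal by commanding a goal more often when it is frequently reached by accident.

Optimal demonstrations need not be the best data for GCSL. A designer could change targets in the middle of an episode, or sacrifice a few goals to protect the rest. Our main result shows that no such design removes the factor $\log n$.

**Theorem 3.2.** *Let $L\ge2$ be an integer and $0<\epsilon\le1/2$. There is an $\epsilon$-reliable environment with $n=2^L$ goals and horizon $L$ in which every data source satisfies*

$$\frac1n\sum_{g\in\mathcal G}\big(1-J_g(\pi_\mu)\big)\ \ge\ \frac{\epsilon(L-1)}{4+\epsilon L}.$$

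*For any $W\ge1$, the same bound holds with $\epsilon/W$ in place of $\epsilon$ for every policy $\pi$ that satisfies $\pi\ge\pi_\mu/W$ pointwise.*

The proof is in Appendix A.2. The state of this environment is the set of goals that are still available, so there are exponentially many states. At each step the agent protects one goal, and about half of the others are removed at random. When two goals remain, the agent's choice is reversed with probability $\epsilon$. Protecting the commanded goal throughout succeeds with probability $1-\epsilon$. However, the rare reversed trajectory ends at a goal that survived without protection, and so teaches a wrong action at every level. The proof shows that a designer can move this damage between goals but cannot remove it.

The lower bound does not depend on how future states are chosen for relabeling. States determine the time, and goals occur only at time $T$. Relabeling with all future states, or dropping the horizon input, therefore gives the same policy for these goals. The statement about $W$ also covers any reweighting of the examples with weights in $[1,W]$, including weights that depend on the commanded goal or on a value function.

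Together, Theorems 3.1 and 3.2 give the rate $\Theta(\min\{1,\epsilon\log n\})$ for $1/n\le\epsilon\le1/2$ and $n\ge4$ a power of two.

One accident is counted $\log n$ times because the policy cannot tell that the accidental trajectory departed from its own actions long ago. This suggests giving the policy its history $\omega_t=(s_0,a_0,\dots,s_t)$. The same unweighted loss is then minimized by

$$\pi^{\rm hist}_\mu(a\mid\omega,g)=\mu(a_t=a\mid\omega_t=\omega,\ s_T=g).$$

**Theorem 3.3.** *(a) For every environment and every $\gamma\in(0,1)$, there is a data source of optimal demonstrations such that*

$$J_g(\pi_\mu^{\rm hist})\ \ge\ \gamma\,(J_g^*)^2\qquad\text{for every }g\in\mathcal G.$$

*(b) For every $\alpha\in[1/n,1)$, there is a one-step environment with $J_g^*=\alpha$ for all $n$ goals in which every data source satisfies*

$$\frac1n\sum_{g\in\mathcal G} J_g(\pi_\mu^{\rm hist})\ \le\ \alpha^2+\frac1{n-1}.$$

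The proof is in Appendix A.3. With memory and suitable data, the failure probability in an $\epsilon$-reliable environment is at most $2\epsilon$, regardless of $n$ and $T$. Thus memory can take GCSL from almost certain failure to almost certain success, although an optimal policy has no use for it.

### 3.2 Learning from Self-Collected Data

We now turn to deterministic environments and finite data. Algorithm 1 follows the implementation of Ghosh et al. (2019): the policy does not see the horizon, every pair of time steps is relabeled, and all data is kept. It differs in how actions are chosen. Their implementation acts greedily after an initial random phase, whereas Algorithm 1 samples from the policy and takes about one random action per episode.

> **Algorithm 1: Horizon-free GCSL with action noise**
>
> 1. Start with any policy $\pi_0(a\mid s,g)$ and an empty dataset $\mathcal D$.
> 2. For $k=1,2,\dots$:
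>    - Draw $g$ uniformly from $\mathcal G$ and act for $T$ steps. At each step, take a uniform action with probability $1/T$. Otherwise, sample from $\pi_{k-1}(\cdot\mid s_t,g)$.
>    - Add $(s_t,a_t,s_{t'})$ to $\mathcal D$ for all $0\le t<t'\le T$.
>    - Choose any $\pi_k$ whose average log loss on $\mathcal D$ is within $\zeta$ of the minimum over all tables $\pi(a\mid s,g)$.

The learner can be any model that nearly fits its training set. We assume nothing about its behavior on unseen inputs.

**Theorem 3.4.** *Consider a deterministic environment with $T\ge S$. Suppose that $s_0\notin\mathcal G$, and that each goal is reachable by a path whose states after $s_0$ all lie in $\mathcal G$. Let $\eta,\delta\in(0,1)$, and suppose that*

$$\zeta\le\frac{\eta^2}{400\,n^2AT^6},\qquad m=\Big\lceil88\,nAT^2\log\frac{n^2}{\delta}\Big\rceil .$$

*With probability at least $1-\delta$, the policy produced by Algorithm 1 after $nm$ episodes has the following property. For every $g\in\mathcal G$, when started at $s_0$ and commanded to reach $g$, it visits $g$ within $T/\eta$ steps with probability at least $1-2\eta$.*

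The proof is in Appendix A.4. The condition on $\mathcal G$ holds when $\mathcal G$ consists of all reachable states other than $s_0$. The environment may contain irreversible traps, and a random policy may need exponentially many episodes to find some goals. The conclusion concerns *visiting* the goal in a longer run, which differs from the final-step objective of Section 3.1.

The mechanism is that the agent returns to a known goal and then takes a random action. The obstacle is that GCSL gives no guarantee of short paths. The data for a goal could consist entirely of trajectories that arrive at the last step, which would seem to leave no time to explore. We show that a horizon-free policy cannot reproduce such punctuality. Whatever the data, the exactly fitted policy arrives with a step to spare with probability at least $1/(T+1)$.

## 4 Related Work

Our work concerns GCSL (Ghosh et al., 2019), which builds on hindsight relabeling (Kaelbling, 1993; Andrychowicz et al., 2017). The closest guarantees for stochastic environments assume nearly deterministic transitions. Brandfonbrener et al. (2022) bound the error of return-conditioned imitation by a quantity that grows quadratically with the horizon and inversely with a coverage parameter. Štrupl et al. (2025) prove continuity and stability results for the iterated algorithm near deterministic kernels. Theorem 3.1(b) assumes only that the goals can be reached reliably, and Theorem 3.2 extends the known failures from particular data distributions to all of them.

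A second line of work changes the learning rule, by normalizing and filtering (Eysenbach et al., 2022), weighting with a value function (R. Yang et al., 2022), or conditioning on labels that are independent of luck (Paster et al., 2022; M. Yang et al., 2023). Russo (2026) and Brun and Sun (2026) analyze imitation of successful episodes alone. We keep the unweighted rule and ask what the data can do. The change of measure in our upper bounds is the standard one from EM policy search (Dayan and Hinton, 1997), and Zhang and Stadie (2022) give a related divergence-based view of relabeling. Replacing a process by a Markov process with the same marginals is also classical (Derman and Strauch, 1966).

Returning to a known state and exploring from it is the principle of Go-Explore (Ecoffet et al., 2021). Dann et al. (2022) study when undirected action noise suffices for value-based learning, and Xu et al. (2024) show that a diverse set of tasks can make it suffice. Theorem 3.4 obtains this effect from self-imitation, with no archive or value function. Its timing lemma is in the spirit of the result of Aldous and Shepp (1987) that a small Markov chain cannot have a sharply concentrated hitting time.

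## 5 Analysis of the Ablations

Ghosh et al. (2019) report that fixed data collection and short relabeling windows hurt performance. They also report that time-varying policies explore poorly. We show that each of these changes can have an exponential cost.

Consider a combination lock with states $0,1,\dots,n$, a dead state, and two actions. In the start state $0$, one action waits and the other leads to state $1$. In each state $1\le j<n$, one action leads to $j+1$ and the other to the dead state. State $n$ and the dead state are absorbing. Take $\mathcal G=\{1,\dots,n\}$ and $T=n+2$. Every goal can be occupied at time $T$, and by Theorem 3.4, Algorithm 1 learns to visit all of them in $O(n^4\log(n/\delta))$ episodes.

**Proposition 5.1.** *Run Algorithm 1 on this lock with an exact tabular fit that is uniform on unseen inputs, and make one of the following changes. The probability that any of the first $k$ episodes visits state $n$ is at most:*

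1. *$k\,2^{-(n-1)}$, if data is collected by the uniform policy;*
2. *$k\,2^{-(n-1-w)}$, if only pairs with $t'-t\le w$ are relabeled;*
3. *$k\,2^{-(n-1)}$, if the policy takes a horizon input, set to $t'-t$ in training and to $T-t$ in execution.*

The proof is in Appendix A.5. The third case offers one explanation for the reported weakness of time-varying policies. Such a policy learns to arrive exactly when the episode ends, so it has no time to look further.

## 6 Discussion and Future Work

We characterized what better data can do for GCSL. In stochastic environments, good data limits the cost of luck to a factor logarithmic in the number of goals. In the worst case no data removes that factor, but memory does. In deterministic environments with long episodes, horizon-free GCSL with action noise explores efficiently by itself.

All of our results concern policies executed by sampling. For $\epsilon<1/2$, greedy decoding of uniformly commanded optimal demonstrations solves the environment of Theorem 3.2, and we have not determined the best-data rate for greedy policies. Theorems 3.1(b) and 3.3(a) show that good data exists, not that self-imitation finds it. Finally, it would be valuable to extend Theorem 3.4 to random start states and to episodes much shorter than the number of states.

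## A Theoretical Analysis

We use two standard facts about trajectory laws $\nu$ and $\rho$ with the same start. First, if $\nu(E)=1$, Jensen's inequality gives

$$-\log\rho(E)\le \mathrm{KL}(\nu\,\|\,\rho).\tag{1}$$

Second, the chain rule splits $\mathrm{KL}(\nu\|\rho)$ into an *action part* and a *transition part*:

$$\sum_t\mathbb E_\nu\,\mathrm{KL}\big(\nu(a_t\mid\omega_t)\,\|\,\rho(a_t\mid\omega_t)\big)+\sum_t\mathbb E_\nu\,\mathrm{KL}\big(\nu(s_{t+1}\mid\omega_t,a_t)\,\|\,\rho(s_{t+1}\mid\omega_t,a_t)\big).$$

Both parts are nonnegative, so each is at most the whole divergence.

### A.1 Proof of Theorem 3.1

**Part (a).** Fix $g$ with $\mu(s_T=g)>0$, and let $\mu_g$ be $\mu$ conditioned on $s_T=g$. Let $\nu$ be the Markov process that draws actions from $\mu_g(a_t\mid s_t)$ and next states from $\mu_g(s_{t+1}\mid s_t,a_t)$. By induction on $t$, the triple $(s_t,a_t,s_{t+1})$ has the same law under $\nu$ and $\mu_g$. In particular, $\nu(s_T=g)=1$.

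Apply (1) with $\rho$ the law of $\pi$ commanded to reach $g$. This gives

$$-\log J_g(\pi)\le\Delta_g+\sum_t\mathbb E_{\mu_g}\mathrm{KL}\big(\mu_g(s_{t+1}\mid s_t,a_t)\,\|\,P(\cdot\mid s_t,a_t)\big),$$

where

$$\Delta_g=\mathbb E_{\mu_g}\sum_t\log\frac{\pi_\mu(a_t\mid s_t,g,T-t)}{\pi(a_t\mid s_t,g,T-t)}.$$

By convexity of the divergence, the sum of divergences cannot decrease if we also condition on $z$ and $\omega_t$ in the first argument. For each $z$, the resulting sum is the transition part of

$$\mathrm{KL}\big(\mu(\cdot\mid z,\,s_T=g)\,\|\,\mu(\cdot\mid z)\big)=\log\frac1{K(z,g)},$$

because $\mu(\cdot\mid z)$ has transitions $P$. Therefore

$$-\log J_g(\pi)\le\Delta_g+\frac{\sum_z q(z)K(z,g)\log\frac1{K(z,g)}}{\sum_z q(z)K(z,g)}.\tag{2}$$

Averaging over $g\sim\mu(s_T)$ turns the two terms into $\Delta(\pi)$ and $H(s_T\mid z)$.

**Part (b).** Let $z$ range over $\mathcal G$, and let $\beta_z$ be optimal for goal $z$. Define an $n\times n$ matrix by $M(z,g)=K(z,g)\log(1/K(z,g))$, with $0\log(1/0)=0$.

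Each diagonal entry is at most $1-K(z,z)\le\epsilon$. The off-diagonal probabilities $K(z,g)$ in a row sum to some $\epsilon'\le\epsilon$. By concavity, they contribute at most $\epsilon'\log(n/\epsilon')$. This expression is increasing for $\epsilon'\le n/e$, and $\epsilon\le1/2\le n/e$. Hence every row sum of $M$ is at most

$$\bar H=\epsilon\log(en/\epsilon).$$

Define the row vector

$$v=\mathbf 1^\top\sum_{j\ge0}\Big(\frac M{2\bar H}\Big)^j.$$

Its entries are at least $1$, they sum to at most $2n$, and $vM\le2\bar Hv$ entrywise. Let $q$ be $v$ normalized, so that $q(g)\ge1/(2n)$.

For $\pi=\pi_\mu$ we have $\Delta_g=0$. The numerator in (2) is at most $2\bar Hq(g)$, and the denominator is at least $(1-\epsilon)q(g)$. Thus $-\log J_g(\pi_\mu)\le4\bar H$. ∎

### A.2 Proof of Theorem 3.2

**The environment.** The states at time $t$ are the subsets of $\{1,\dots,n\}$ of size $n/2^t$. The goals are the singletons, which we identify with their elements. The actions in state $X$ are the elements of $X$.

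- If $|X|\ge4$, action $a$ leads to a uniformly random subset of size $|X|/2$ among those subsets of $X$ that contain $a$.
- If $|X|=2$, action $a$ leads to $\{a\}$ with probability $1-\epsilon$, and to the other singleton with probability $\epsilon$.

Always choosing action $g$ reaches $g$ with probability $1-\epsilon$, so the environment is $\epsilon$-reliable. Fix any data source and any $\pi\ge\pi_\mu/W$, and put $\kappa=\epsilon/W$. We omit the horizon input, since the state determines it.

**Step 1: every action supplies data for every available goal.** Let $|X|=m\ge2$ and $g\in X$. From $X$, any behavior ends at $g$ with probability at least $\epsilon/(m-1)$, whatever its past and its current action. This holds for $m=2$ because $\epsilon\le1/2$. For $m\ge4$, the goal $g$ survives the step with probability at least $(m/2-1)/(m-1)$, and the claim follows by induction.

If the data visits $X$, let $x_X(a)=\mu(a_t=a\mid s_t=X)$, and let

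$$y(X,g)=m\,\mu(s_T=g\mid s_t=X).$$

If it does not, let $x_X$ be uniform and $y(X,g)=1$. In both cases $y(X,\cdot)$ is positive and has average $1$ over $X$. In both cases we also have

$$\pi(a\mid X,g)\ \ge\ \frac{\kappa\,x_X(a)}{y(X,g)}\qquad(a,g\in X).\tag{3}$$

For visited states, this follows from Bayes' rule and the claim above. For unvisited states, it holds because $\pi_\mu$ is uniform.

**Step 2: success as an average over random chains.** Let $X_0=\{1,\dots,n\}$, and let each $X_{t+1}$ be a uniformly random half of $X_t$. Write $X_L=\{g\}$ and $\ell=L-1$.

For $t<\ell$ and $m=|X_t|$, the policy commanded to reach $g$ moves from $X_t$ to $X_{t+1}$ with probability

$$2\binom m{m/2}^{-1}\sum_{a\in X_{t+1}}\pi(a\mid X_t,g).$$

The last transition has probability at most $1=2\binom21^{-1}$. We sum over all goals and chains, and use $2^L=n$, to obtain

$$\frac1n\sum_gJ_g(\pi)\le\mathbb E\prod_{t<\ell}\ \sum_{a\in X_{t+1}}\pi(a\mid X_t,g).\tag{4}$$

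The expectation is over the uniform chain, whose law does not depend on the data.

**Step 3: the losses accumulate.** Define

$$D_t=\sum_{a\in X_t\setminus X_{t+1}}x_{X_t}(a),\qquad Y_t=y(X_t,g),\qquad D=\sum_{t<\ell}D_t,\qquad Y=\sum_{t<\ell}Y_t.$$

By (3), the $t$-th factor in (4) is at most $1-\kappa D_t/Y_t$. Since $D_t\in[0,1]$, the Cauchy–Schwarz inequality gives

$$\sum_{t<\ell}\frac{D_t}{Y_t}\ge\frac{\big(\sum_t\sqrt{D_t}\big)^2}{Y}\ge\frac{D^2}Y.$$

The product in (4) is therefore at most $\exp(-\kappa D^2/Y)\le Y/(Y+\kappa D^2)$. A second application of Cauchy–Schwarz gives

$$1-\frac1n\sum_gJ_g(\pi)\ \ge\ \mathbb E\frac{\kappa D^2}{Y+\kappa D^2}\ \ge\ \frac{\kappa\,(\mathbb ED)^2}{\mathbb EY+\kappa\,\mathbb E[D^2]}.\tag{5}$$

Given $X_0,\dots,X_t$, the final element $g$ is uniform in $X_t$, so $\mathbb EY=\ell$. Under the same conditioning, each element of $X_t$ is removed with probability $1/2$. The variables $D_t-\frac12$ are thus martingale differences bounded by $\frac12$ in absolute value. It follows that $\mathbb ED=\ell/2$ and $\mathbb E[D^2]\le\ell(\ell+1)/4$.

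Substituting into (5) gives the lower bound $\kappa\ell/(4+\kappa L)$. The case $W=1$ is the first statement. ∎

### A.3 Proof of Theorem 3.3

**Part (a).** Again let $z$ range over $\mathcal G$, with $\beta_z$ optimal for $z$. Restricted to goals, $K$ is a substochastic matrix. Choose

$$q\ \propto\ \mathbf 1^\top\sum_{j\ge0}(\gamma K)^j.$$

Then $q>0$ and $\gamma qK\le q$, so $\mu(s_T=g)\le q(g)/\gamma$ for every goal.

Fix a goal with $J^*_g>0$, since otherwise there is nothing to prove. The share of its data that comes from its own demonstrations is

$$\sigma:=\mu(z=g\mid s_T=g)=\frac{q(g)J_g^*}{\mu(s_T=g)}\ge\gamma J_g^*.$$

Let $\nu$ be the trajectory law $\mu(\cdot\mid z=g,\,s_T=g)$, and let $\rho$ be the law of $\pi_\mu^{\rm hist}$ commanded to reach $g$. We bound the two parts of $\mathrm{KL}(\nu\|\rho)$ separately.

- The law $\rho$ has the same action conditionals as $\mu_g=\mu(\cdot\mid s_T=g)$. Since $\nu\le\mu_g/\sigma$, the action part is at most $\mathrm{KL}(\nu\|\mu_g)\le\log(1/\sigma)$.
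- The law $\rho$ has the same transitions as $\mu(\cdot\mid z=g)$. The transition part is therefore at most $\mathrm{KL}(\nu\,\|\,\mu(\cdot\mid z=g))=\log(1/J_g^*)$.

By (1), $J_g(\pi_\mu^{\rm hist})\ge\sigma J_g^*\ge\gamma(J_g^*)^2$.

**Part (b).** Take one action for each goal. Action $a$ leads to goal $a$ with probability $\alpha$, and to each other goal with probability $b=(1-\alpha)/(n-1)$. Then $0<b\le\alpha$, so $J^*_g=\alpha$.

If the data uses action $g$ with probability $x_g$, then

$$J_g(\pi_\mu^{\rm hist})\le\alpha f(x_g)+b,\qquad f(x)=\frac{\alpha x}{\alpha x+b(1-x)}.$$

The function $f$ is concave, $\sum_gx_g=1$, and $f(1/n)=\alpha$. By Jensen's inequality, the average success is at most $\alpha^2+b$. ∎

### A.4 Proof of Theorem 3.4

We first prove two lemmas that hold for any collection of episodes. We then show that the set of learned goals keeps growing.

Suppose that $\mathcal D$ holds $k$ episodes. Let $v_g$ be the total number of visits to $g$ at times $1,\dots,T$. Let $N_g(s,a)$ count the tuples $(s,a,g)$ in $\mathcal D$, and put $N_g(s)=\sum_aN_g(s,a)$. The exact fit is $\hat\pi(a\mid s,g)=N_g(s,a)/N_g(s)$. We write $\tau$ for the time of the first visit to $g$.

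**Lemma A.1.** *Let $g\ne s_0$ and $v_g>0$. Under $\hat\pi(\cdot\mid\cdot,g)$, we have $\mathbb E\tau\le T$. For every $j$, the probabilities of $\{\tau\le j\}$ under $\hat\pi(\cdot\mid\cdot,g)$ and $\pi_k(\cdot\mid\cdot,g)$ differ by at most $\sqrt{kT^2\zeta/(2v_g)}$.*

*Proof.* Each visit to $g$ contributes one tuple for every earlier step of its episode. The tuples labeled $g$ therefore form $v_g$ walks from $s_0$ to $g$, each of length at most $T$. Let $F$ be the deterministic transition function. Counting arrivals and departures at $s\ne g$ gives

$$N_g(s)=v_g\mathbf 1[s=s_0]+\sum_{(s',a):\,F(s',a)=s}N_g(s')\,\hat\pi(a\mid s',g),\tag{6}$$

where the sum is over $s'$ with $N_g(s')>0$. In particular, $\hat\pi$ stays among such states until it reaches $g$.

Let $G_j(s)$ be the expected number of visits to $s$ before time $\min(\tau,j)$ under $\hat\pi$. Then $G_0=0$, and for $s\ne g$,

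$$G_{j+1}(s)=\mathbf 1[s=s_0]+\sum_{(s',a):\,s'\ne g,\ F(s',a)=s}G_j(s')\,\hat\pi(a\mid s',g).$$

Comparing with (6) shows by induction that $G_j(s)\le N_g(s)/v_g$. Summing over $s$ and letting $j\to\infty$ gives $\mathbb E\tau\le T$.

The average excess loss of $\pi_k$ equals

$$\frac1{|\mathcal D|}\sum_{g',s}N_{g'}(s)\,\mathrm{KL}\big(\hat\pi(\cdot\mid s,g')\,\|\,\pi_k(\cdot\mid s,g')\big),$$

and $|\mathcal D|\le kT^2$. By the chain rule, the divergence between the two trajectory laws stopped at $\min(\tau,j)$ is

$$\sum_sG_j(s)\,\mathrm{KL}\big(\hat\pi(\cdot\mid s,g)\,\|\,\pi_k(\cdot\mid s,g)\big)\le\frac{kT^2\zeta}{v_g}.$$

Pinsker's inequality completes the proof. ∎

**Lemma A.2.** *Consider a time-homogeneous Markov chain on at most $T$ states, started outside $g$. If $\mathbb E\tau\le T$, then $\Pr(\tau<T)\ge1/(T+1)$.*

*Proof.* Since $\tau$ is an integer and $\mathbb E\tau\le T$,

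$$\Pr(\tau>T)\le\mathbb E(\tau-T)_+\le\mathbb E\big[(T-\tau)\mathbf 1[\tau<T]\big].\tag{7}$$

If $\tau=T$, the $T$ states $s_0,\dots,s_{T-1}$ all differ from $g$, so one of them repeats. We bound the probability of this event by deleting a loop. For $s\ne g$, define:

- $u_i(s)=\Pr(s_i=s,\ \tau>i)$;
- $f_s(d)$, the probability from $s$ of first returning to $s$ after $d$ steps without visiting $g$;
- $r_s(j)$, the probability from $s$ of first visiting $g$ after $j$ steps, with $r_s(j)=0$ for $j\le0$.

A union bound, the Markov property and $f_s(d)\le1$ give

$$\begin{aligned}\Pr(\tau=T)&\le\sum_{i,s}u_i(s)\sum_{d\ge1}f_s(d)\,r_s(T-i-d)\\&\le\sum_{i,s}u_i(s)\sum_{j<T-i}r_s(j)\\&=\sum_{i\ge0}\Pr(i<\tau<T)=\mathbb E\big[\tau\,\mathbf 1[\tau<T]\big].\end{aligned}$$

Adding (7) yields $\Pr(\tau\ge T)\le T\Pr(\tau<T)$, which is the claim. ∎

**Growth of the learned set.** Let $d(g)\le n$ be the length of a shortest path from $s_0$ to $g$ whose later states lie in $\mathcal G$. Put

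$$p=\frac1{11\,nAT^2},$$

and divide the episodes into $n$ blocks of $m$. Let $E_b$ be the event that, within block $b$, every goal with $d(g)\le b$ is visited in at least $pm/2$ episodes.

Suppose that $E_1,\dots,E_b$ hold. If $d(g)\le b$ and $bm\le k\le(b+1)m$, then after $k$ episodes we have $v_g\ge(b-d(g)+1)pm/2$. Consequently,

$$\frac k{v_g}\le\frac2p\cdot\frac{b+1}{b-d(g)+1}\le\frac{2(d(g)+1)}p\le\frac{4n}p.$$

By our choice of $\zeta$, the error in Lemma A.1 is then at most

$$\sqrt{22\,n^2AT^4\zeta}\le\frac{\eta}{4T}\le\frac1{2(T+1)}.\tag{8}$$

Since $T\ge S$, Lemmas A.1 and A.2 show that $\pi_k(\cdot\mid\cdot,g)$ reaches $g$ before time $T$ with probability at least $1/(2(T+1))$.

Now let $0\le b<n$, and consider an episode of block $b+1$ and a goal $g'$ with $d(g')\le b+1$. If $d(g')=1$, a random first action reaches $g'$ with probability at least $1/(TA)\ge p$.

Otherwise, $g'$ is one action away from a goal $g$ with $d(g)\le b$. This goal is commanded with probability $1/n$. Action noise multiplies the probability of each trajectory of length less than $T$ by at least $(1-1/T)^{T-1}\ge1/e$. After arriving at $g$ before time $T$, the agent takes the action leading to $g'$ with probability at least $1/(TA)$. So, conditionally on all earlier episodes, $g'$ is visited with probability at least

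$$\frac1n\cdot\frac1{2(T+1)}\cdot\frac1e\cdot\frac1{TA}\ \ge\ p.$$

The number of episodes in the block that visit $g'$ therefore stochastically dominates a binomial variable with parameters $m$ and $p$. By the Chernoff bound, it falls below $pm/2$ with probability at most $e^{-pm/8}\le\delta/n^2$. A union bound over goals and blocks shows that $E_1,\dots,E_n$ all hold with probability at least $1-\delta$.

On this event, (8) applies to every goal at $k=nm$. Under $\hat\pi$, Markov's inequality gives $\Pr(\tau>T/\eta)\le\eta$. Under $\pi_{nm}$, the same probability is at most $\eta+\eta/(4T)\le2\eta$. ∎

### A.5 Proof of Proposition 5.1

We bound the probability that an episode visits $n$, given that no earlier episode has, and then take a union bound over episodes. An episode enters the lock at most once, and it must then choose correctly in each of the states $1,\dots,n-1$. On an unseen input, its choice is uniform, with or without action noise. Let $i$ be the commanded goal.

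1. All $n-1$ choices are uniform.

2. For $1\le j<n$, the input $(j,i)$ can have been seen only if $0<i-j\le w$. At least $n-1-w$ of the choices are therefore uniform.

3. For $1\le j<n$, the input $(j,i,h)$ can have been seen only if $j<i<n$ and $h=i-j$. If the episode enters state $1$ at time $t$, its remaining horizon in state $j$ is $T-t-j+1$. This equals $i-j$ exactly when $t=T-i+1$, a condition that does not depend on $j$. If the condition holds and $i<n$, the episode ends before it can pass state $i$. Otherwise, every input inside the lock is unseen, and all $n-1$ choices are uniform. ∎
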